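# A short proof of the diffusion limit for multiple-try MCMC methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard, Douc and Moulines (2012) showed that one coordinate of a stationary multiple-try Metropolis chain on a product target converges, after rescaling, to a Langevin diffusion with an explicit speed. We give a short proof that covers correlated Gaussian proposals and proposals built from common random variables at the same time.

Bessel's inequality and the exchangeability of the coordinates show that the rescaled drift depends continuously on the acceptance probability in $L^2$, uniformly in the dimension. The acceptance function may therefore be replaced by complex exponentials, for which the drift factorizes. The acceptance function is never differentiated, and the assumptions are weaker than the original ones.

*MSC:* 60F05; 65C40

*Keywords:* Multiple-try Metropolis; Weak convergence; Diffusion; Exchangeability; Bessel's inequality

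---

A multiple-try Metropolis algorithm draws $K$ candidates at each iteration, picks one of them at random, and submits it to an accept–reject step [11]. The candidates may be dependent [5]. Bédard, Douc and Moulines [3] studied such algorithms when the target is a product of $T+1$ copies of one density. Their main result says that a single coordinate of the stationary chain, accelerated by a factor $T$, converges to a Langevin diffusion. It appears as [3, Theorem 2] for correlated Gaussian candidates (MCTM) and as [3, Theorem 3] for candidates built from common random variables (MTM-C).

The case $K=1$ goes back to Roberts, Gelman and Gilks [15], whose generator method is the one extended in [3]. For $K=1$, other arguments use the martingale problem [7], Mosco convergence of Dirichlet forms [16] or, for Hilbert space targets, continuity of the Itô map [12]. Other acceptance rules are treated in [1], and a short derivation of limiting acceptance rates and squared jumping distances is given in [6]. The scaling analysis of locally balanced multiple-try algorithms in [8] concerns Gaussian targets and again uses generators.

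The main difficulty is the drift. Let $\mathbf X$ be the current state, $T^{-1/2}U_t$ the increment proposed for coordinate $t$, and $H$ the probability that the move is made. The move contributes $\sqrt T\,\mathbb E[U_0H\mid\mathbf X]$ to the drift of coordinate $0$. The factor $\sqrt T$ suggests that $H$ must be known up to an error $o(T^{-1/2})$, and [3] accordingly expands $H$ in coordinate $0$.

In this paper we show that an error $o(1)$ suffices. The variables $U_0,\dots,U_T$ are orthogonal, and $H$ is a symmetric function of the coordinates. Each coordinate therefore receives the same share of Bessel's inequality, so that

$$\big\|\sqrt T\,\mathbb E[U_0H\mid \mathbf X]\big\|_2\le \|U_0\|_2\,\|H\|_2 .$$

By linearity and density, it is then enough to compute the drift when $H$ is a complex exponential.

Section 1 puts the two algorithms in a common form, and Section 2 states the theorem. Section 3 compares the argument with earlier ones and gives the sources of its ingredients. The theorem is proved in the Appendix. No result of [3] is used.

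## 1. Multiple-try algorithms on product targets

Let $\pi_T(\mathbf x)=\prod_{t=0}^Tf(x_t)$ for $\mathbf x=(x_0,\dots,x_T)\in\mathbb R^{T+1}$, and put $g=\ln f$. We assume the following.

**(H1)** The probability density $f$ is positive and continuously differentiable, $g'$ is Lipschitz with constant $\kappa$, and $\mathcal I=\int (g')^2f<\infty$.

Since $f$ is not constant, $\mathcal I>0$.

An algorithm is specified by the joint law of real random variables $U^i$ and $\tilde U^{j,i}$, where $1\le i,j\le K$ and $i\ne j$. Bold letters $\mathbf U^i$ and $\tilde{\mathbf U}^{j,i}$ denote the vectors formed from $T+1$ independent copies of this family, one for each coordinate $t$.

**Algorithm 1** (*Multiple-try Metropolis with product target*). From the state $\mathbf X_T[n]=\mathbf x$:

(a) Independently of the past, draw the candidates $\mathbf Y^i=\mathbf x+T^{-1/2}\mathbf U^i$ and the auxiliary points $\tilde{\mathbf Y}^{j,i}=\mathbf x+T^{-1/2}\tilde{\mathbf U}^{j,i}$.

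(b) Select an index $j$ with probability proportional to $\pi_T(\mathbf Y^j)$.

(c) Set $\mathbf X_T[n+1]=\mathbf Y^j$ with probability

$$1\wedge\frac{\sum_{i}\pi_T(\mathbf Y^i)}{\pi_T(\mathbf x)+\sum_{i\ne j}\pi_T(\tilde{\mathbf Y}^{j,i})},$$

and set $\mathbf X_T[n+1]=\mathbf x$ otherwise.

The variables that matter for the $j$-th candidate form the vector

$$\xi^j=\big(U^j,(U^i)_{i\ne j},(\tilde U^{j,i})_{i\ne j}\big)\in\mathbb R\times\mathbb R^{K-1}\times\mathbb R^{K-1}.$$

On this space define

$$A(u,v,w)=\frac{e^u}{\big(e^u+\sum_ie^{v^i}\big)\vee\big(1+\sum_ie^{w^i}\big)},\qquad \rho(u,v,w)=\big(-u,(w^i-u)_i,(v^i-u)_i\big).$$

The function $A$ is continuous with values in $(0,1]$. The map $\rho$ describes the same points as seen from the selected candidate. For $\boldsymbol\xi=(\xi_t)_{t=0}^T$ with $\xi_t=(\xi_{t,k})_{k=1}^{2K-1}$, let

$$L_T(\mathbf x,\boldsymbol\xi)=\Big(\sum_{t=0}^T\big\{g(x_t+T^{-1/2}\xi_{t,k})-g(x_t)\big\}\Big)_{k=1}^{2K-1}.$$

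The product of the probabilities in steps (b) and (c) is $A(L_T(\mathbf x,\boldsymbol\xi^j))$. Hence, if $h$ vanishes on the diagonal and the expectations exist,

$$\mathbb E\big[h(\mathbf x,\mathbf X_T[1])\mid \mathbf X_T[0]=\mathbf x\big]=\sum_{j=1}^K\mathbb E\big[h(\mathbf x,\mathbf Y^j)\,A(L_T(\mathbf x,\boldsymbol\xi^j))\big].\tag{1}$$

Our assumption on the proposals is the following.

**(H2)** Each $\xi^j$ is centered, has a finite covariance matrix $\Gamma^j$ with $\Gamma^j_{1,1}>0$, and has the same law as $\rho(\xi^j)$.

**Proposition 1.** *Under* (H2), *Algorithm 1 is reversible with respect to $\pi_T$.*

**Proof.** Fix $j$. The map $(\mathbf x,\boldsymbol\xi^j)\mapsto\big(\mathbf Y^j,(\rho(\xi^j_t))_t\big)$ preserves the product of Lebesgue measure and the law of $\boldsymbol\xi^j$. It exchanges $\mathbf x$ with $\mathbf Y^j$, and $\mathbf Y^i$ with $\tilde{\mathbf Y}^{j,i}$ for $i\neq j$. It therefore leaves unchanged the quantity

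$$\pi_T(\mathbf x)A(L_T(\mathbf x,\boldsymbol\xi^j))=\frac{\pi_T(\mathbf x)\,\pi_T(\mathbf Y^j)}{\big\{\pi_T(\mathbf Y^j)+\sum_{i\ne j}\pi_T(\mathbf Y^i)\big\}\vee\big\{\pi_T(\mathbf x)+\sum_{i\ne j}\pi_T(\tilde{\mathbf Y}^{j,i})\big\}}.$$

So the integral of (1) against $\pi_T$ does not change when the two arguments of $h$ are swapped. □

### 1.1. Correlated Gaussian proposals (MCTM)

In [3, Algorithm 3], $(U^i)_{i=1}^K\sim\mathcal N(0,\Sigma)$. We require only that $\Sigma$ have a positive diagonal, so it may be singular. Put $\mu^{j,i}=\Sigma^{i,j}/\Sigma^{j,j}$. For $i\ne j$,

$$U^i=\mu^{j,i}U^j+R^{j,i},\qquad \tilde U^{j,i}=(1-\mu^{j,i})U^j+\tilde R^{j,i}.$$

Here the Gaussian residual $R^j=(R^{j,i})_{i\ne j}$ is independent of $U^j$, and $\tilde R^j$ is a copy of $R^j$ independent of $(U^j,R^j)$. Applying $\rho$ amounts to replacing $(U^j,R^j,\tilde R^j)$ by $(-U^j,\tilde R^j,R^j)$. Thus (H2) holds.

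### 1.2. Proposals with common random variables (MTM-C)

In [3, Algorithm 4], $V$ is uniform on $[0,1]$ and

$$U^i=\varphi^i(V),\qquad \tilde U^{j,i}=U^j+\varphi^i\circ(\varphi^j)^{-1}(-U^j).$$

Each $\varphi^i$ is the invertible quantile function of a law symmetric about $0$. We require a finite second moment, where [3] requires a third.

Almost surely $\varphi^i(1-V)=-U^i$ for all $i$, so $\tilde U^{j,i}=U^j-U^i$. Hence $\rho(\xi^j)=-\xi^j$, which is the vector obtained by replacing $V$ with $1-V$. Again (H2) holds.

## 2. Scaling analysis of the MCTM and MTM-C algorithms

Let $W_T[s]=X_{T,0}[\lfloor Ts\rfloor]$, $s\ge0$, be coordinate $0$ of the accelerated chain. Let

$$\alpha_T^j(\mathbf x)=\mathbb E\big[A(L_T(\mathbf x,\boldsymbol\xi^j))\big]$$

be the probability of selecting and accepting the $j$-th candidate from the state $\mathbf x$. For a covariance matrix $\Gamma$ of order $2K-1$ and $G\sim\mathcal N(0,\Gamma)$, put

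$$\alpha(\Gamma)=\mathbb E\Big[A\big((G_k-\Gamma_{k,k}/2)_{k=1}^{2K-1}\big)\Big].$$

The speed is the positive number

$$\lambda=\sum_{j=1}^K\Gamma^j_{1,1}\,\alpha(\mathcal I\Gamma^j).$$

Below, $B$ is a standard Brownian motion and $\Rightarrow$ denotes convergence in law. For processes, it refers to the Skorokhod topology on $D([0,\infty),\mathbb R)$.

**Theorem 2.** *Assume* (H1) *and* (H2), *and let $\mathbf X_T[0]\sim\pi_T$. Then $W_T\Rightarrow W$, where $W$ is the stationary solution of*

$$\mathrm dW[s]=\lambda^{1/2}\,\mathrm dB[s]+\frac\lambda2\,g'(W[s])\,\mathrm ds,\qquad W[0]\sim f.\tag{2}$$

*Moreover, for each $j$,*

$$\lim_{T\to\infty}\int\alpha_T^j(\mathbf x)\,\pi_T(\mathbf x)\,\mathrm d\mathbf x=\alpha(\mathcal I\Gamma^j).\tag{3}$$

**Proof.** See the Appendix. □

Assumption (A1) of [3] asks that $f$ be positive and $C^2$, that $g''$ be bounded and Lipschitz, and that $\int|g'|^4f<\infty$. It implies (H1). By Sections 1.1 and 1.2, Theorem 2 therefore contains Theorems 2 and 3 of [3] in full.

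## 3. Discussion

### 3.1. Comparison with earlier proofs

The proof in [3] has three layers.

- A criterion for convergence of generators on sets of typical states (Theorem 5 and Lemma 6 there).
- A reduction to conditions on two derivatives of the averaged acceptance probabilities (Theorem 7 and Lemma 8 there).
- A verification of these conditions, which constructs the typical sets and proves a central limit theorem uniformly over them (Lemmas 9 and 10 there).

None of these tools is needed here. All estimates are averages under $\pi_T$, so the analysis of one transition uses only the i.i.d. law of large numbers and central limit theorem.

The verification in [3] also invokes bounded first and second derivatives of $A$. That step requires an additional argument, because $A$ has a kink: for $K=1$ it equals $1\wedge e^u$. The issue does not arise below, where $A$ enters the estimates only as a bounded continuous function.

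The arguments of [7,12,16] are written for one Gaussian proposal and the function $1\wedge e^u$. They reach settings that we do not treat, namely non-smooth targets, non-product targets and infinite-dimensional limits. For the present theorem, we need no closed-form integral of the acceptance function, no separate proof of tightness and no Dirichlet form theory. The proof is the same for every $K$, for non-Gaussian proposals, and for singular covariances such as those of extreme antithetic and hit-and-run proposals.

### 3.2. Sources of the ingredients

The passage from one-step moments to the diffusion, through a martingale limit and the Itô map, follows Mattingly, Pillai and Stuart [12]; see also [13, Proposition 3.1]. Lemma 4 is the classical expansion of the log-likelihood ratio used since [15]. The idea of identifying the drift through invariance of $\pi_T$ comes from [3]; here it reduces to the single test function $\ln\pi_T$. Reversibility is known [3,5,11], and proofs by involution are treated systematically in [2].

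Lemma 5 is a form of the familiar bound on the first-order projection of a symmetric statistic [9]. The use of two conditionally independent copies in Lemma 6 is also a standard device [10]. In a different regime, [14] replaces the acceptance probability in the drift by a tractable one and bounds the error by the Cauchy–Schwarz inequality, which here would lose a factor $\sqrt T$.

What is new, as far as we know, is the use of Lemma 5 to remove this factor, and the resulting reduction of the drift to characteristic functions.

## Appendix. On the diffusion approximation

Throughout, (H1) is in force, $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$, and limits are taken as $T\to\infty$.

### A.1. Convergence to a Langevin diffusion

We use the martingale functional central limit theorem [4, Theorem 18.2] in the following form. For each $T$, let $D_{T,n}$, $n\ge0$, be square integrable and $\mathcal F_{T,n+1}$-measurable for a filtration $(\mathcal F_{T,n})_n$, with $\mathbb E[D_{T,n}\mid\mathcal F_{T,n}]=0$. Suppose that, for all $s,\epsilon>0$,

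$$\sum_{n<\lfloor Ts\rfloor}\mathbb E[D_{T,n}^2\mid\mathcal F_{T,n}]\xrightarrow{\ \mathbb P\ }\lambda s,\qquad\sum_{n<\lfloor Ts\rfloor}\mathbb E\big[D_{T,n}^2;\,|D_{T,n}|\ge\epsilon\big]\to0.\tag{A.1}$$

Then the process $M_T[s]=\sum_{n<\lfloor Ts\rfloor}D_{T,n}$ satisfies $M_T\Rightarrow\lambda^{1/2}B$.

**Proposition 3.** *For each $T$, let $\mathbf X_T$ be a stationary Markov chain with marginal law $\pi_T$. Put*

$$\Delta_T[n]=\sqrt T\,\big(X_{T,0}[n+1]-X_{T,0}[n]\big).$$

*Suppose that, for some $\lambda>0$,*

**(B1)** $\sqrt T\,\mathbb E\big[\Delta_T[0]\mid\mathbf X_T[0]\big]-\frac\lambda2g'(X_{T,0}[0])\to0$ *in $L^1$;*

**(B2)** $\mathbb E\big[\Delta_T[0]^2\mid\mathbf X_T[0]\big]\to\lambda$ *in $L^1$;*

**(B3)** *the family $(\Delta_T[0]^2)_T$ is uniformly integrable.*

*Then $W_T\Rightarrow W$, the stationary solution of* (2).

**Proof.** Let $(\mathcal F_{T,n})_n$ be the natural filtration of the chain. Put $c_T[n]=\mathbb E[\Delta_T[n]\mid\mathbf X_T[n]]$ and $D_{T,n}=T^{-1/2}(\Delta_T[n]-c_T[n])$.

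By (B1), $c_T[0]\to0$ in probability. By (B3) and Jensen's inequality, this convergence holds in $L^2$. Hence (B2) and (B3) also hold for $\Delta_T[0]-c_T[0]$, and by stationarity they give (A.1).

Conditioning on an event $\{W_T[0]\in C\}$ with $\int_Cf>0$ preserves the martingale property and (A.1), because this event lies in $\mathcal F_{T,0}$ and its probability does not depend on $T$. So $M_T\Rightarrow\lambda^{1/2}B$ conditionally on every such event. Therefore $(W_T[0],M_T)\Rightarrow(W[0],\lambda^{1/2}B)$, where $W[0]\sim f$ is independent of $B$.

Define $\varepsilon_T$ by

$$W_T[s]=W_T[0]+M_T[s]+\varepsilon_T[s]+\frac\lambda2\int_0^sg'(W_T[r])\,\mathrm dr.$$

For $S>0$,

$$\sup_{s\le S}|\varepsilon_T[s]|\le\frac1T\sum_{n<\lfloor TS\rfloor}\Big|\sqrt T\,c_T[n]-\frac\lambda2g'(X_{T,0}[n])\Big|+\frac{\lambda}{2T}\max_{n\le TS}\big|g'(X_{T,0}[n])\big|.$$

The first term tends to $0$ in $L^1$ by (B1) and stationarity. The second has mean square at most $\lambda^2(TS+1)\mathcal I/(4T^2)$. Thus $W_T[0]+M_T+\varepsilon_T\Rightarrow W[0]+\lambda^{1/2}B$.

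For a càdlàg path $y$, Picard iteration gives a unique càdlàg solution $w=\Theta(y)$ of $w[s]=y[s]+\frac\lambda2\int_0^sg'(w[r])\,\mathrm dr$, and shows that $\Theta$ is measurable. By Gronwall's lemma,

$$\sup_{[0,S]}|\Theta(y)-\Theta(\bar y)|\le e^{\lambda\kappa S/2}\sup_{[0,S]}|y-\bar y|.$$

Skorokhod convergence to a continuous path is locally uniform, so $\Theta$ is continuous at continuous paths. The continuous mapping theorem gives

$$W_T=\Theta(W_T[0]+M_T+\varepsilon_T)\Rightarrow\Theta(W[0]+\lambda^{1/2}B),$$

and the limit is the solution $W$ of (2). Since $W_T[s]\sim f$, we have $W[s]\sim f$ for all $s$. The homogeneous Markov process $W$ is therefore stationary. □

### A.2. Scaling analysis of one transition

Assume (H2), fix $j$, and drop it from the notation. Let $X_0,X_1,\dots$ have density $f$ and let $\xi_0,\xi_1,\dots$ be copies of $\xi^j$, all independent. Write $\mathbf X=(X_t)_{t=0}^T$, $U_t=\xi_{t,1}$ and $\sigma^2=\Gamma_{1,1}$. Put

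$$L_T=L_T(\mathbf X,\boldsymbol\xi),\qquad Z_T=T^{-1/2}\sum_{t=0}^Tg'(X_t)\,\xi_t,\qquad m=\big(\mathcal I\,\Gamma_{k,k}/2\big)_{k=1}^{2K-1}.$$

By the central limit theorem, $Z_T\Rightarrow G\sim\mathcal N(0,\mathcal I\Gamma)$.

**Lemma 4.** *$L_T-Z_T\to-m$ in $L^1$. In particular, $(L_T,Z_T)\Rightarrow(G-m,G)$.*

**Proof.** The $k$-th entry of $L_T-Z_T$ is $T^{-1}\sum_{t=0}^Tr_T(X_t,\xi_{t,k})$, where

$$r_T(x,u)=T\big\{g(x+T^{-1/2}u)-g(x)-T^{-1/2}u\,g'(x)\big\}.$$

We have $|r_T(x,u)|\le\kappa u^2/2$. Also $r_T(x,u)\to g''(x)u^2/2$ wherever the Lipschitz function $g'$ is differentiable, hence for almost every $x$. By dominated convergence, replacing each $r_T(X_t,\xi_{t,k})$ by $g''(X_t)\xi_{t,k}^2/2$ changes the entry by $o(1)$ in $L^1$. By the law of large numbers, the entry then tends in $L^1$ to $\mathbb E[g''(X_0)]\,\Gamma_{k,k}/2$.

Finally, $f'=g'f$ is locally absolutely continuous, and both $f'$ and $f''=(g''+(g')^2)f$ are integrable. So $\int f''=0$, that is, $\mathbb E[g''(X_0)]=-\mathcal I$. □

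The next lemma is the key step.

**Lemma 5.** *Let $H_T$ be complex-valued symmetric functions of the pairs $(X_0,\xi_0),\dots,(X_T,\xi_T)$, bounded uniformly in $T$. Then*

$$\big\|\sqrt T\,\mathbb E[U_0H_T\mid\mathbf X]\big\|_2\le\sigma\|H_T\|_2,\qquad\big\|\mathbb E[U_0^2H_T\mid\mathbf X]\big\|_1\le\sigma^2\|H_T\|_2+o(1).$$

**Proof.** Given $\mathbf X$, the variables $U_t/\sigma$ are orthonormal. Bessel's inequality gives

$$\sum_{t=0}^T\big|\mathbb E[U_tH_T\mid\mathbf X]\big|^2\le\sigma^2\,\mathbb E\big[|H_T|^2\mid\mathbf X\big].$$

By symmetry, the $T+1$ terms on the left have the same expectation. This proves the first bound.

By symmetry again,

$$\mathbb E\big[U_0^2|H_T|\big]=\mathbb E\Big[|H_T|\,\frac1{T+1}\sum_{t=0}^TU_t^2\Big].$$

The average on the right tends to $\sigma^2$ in $L^1$, which proves the second bound. □

**Lemma 6.** *The following limits hold in $L^1$:*

$$\sqrt T\,\mathbb E[U_0A(L_T)\mid\mathbf X]\to\mathcal I^{-1}\,\mathbb E[G_1A(G-m)]\;g'(X_0),\tag{A.2}$$

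$$\mathbb E[U_0^2A(L_T)\mid\mathbf X]\to\sigma^2\,\mathbb E[A(G-m)].\tag{A.3}$$

**Proof.** *Reduction to exponentials.* Trigonometric polynomials, meaning finite linear combinations of the functions $z\mapsto e^{\mathrm i\langle\theta,z\rangle}$, are dense in $L^2$ of the law of $G$. Indeed, a function orthogonal to all of them defines a finite complex measure with zero Fourier transform. Given $\delta>0$, choose such a polynomial $P$ with $\|A(G-m)-P(G)\|_2\le\delta$.

The variables $H_T=A(L_T)-P(Z_T)$ are symmetric and uniformly bounded. Since $A$ and $P$ are bounded and continuous, Lemma 4 gives $\lim\|H_T\|_2\le\delta$.

In (A.2) and (A.3), replace $A(L_T)$ by $P(Z_T)$ and $A(G-m)$ by $P(G)$. By Lemma 5, each left side changes by at most $(\sigma+\sigma^2)\delta+o(1)$ in $L^1$. By the Cauchy–Schwarz inequality, each right side changes by at most $(\sigma+\sigma^2)\delta$. As $\delta$ is arbitrary, it suffices to prove the two modified limits. By linearity, we may take $P(z)=e^{\mathrm i\langle\theta,z\rangle}$.

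*Computation for an exponential.* Put $c=\mathbb E[P(G)]=e^{-\mathcal I\langle\theta,\Gamma\theta\rangle/2}$. Differentiating in $\theta_1$ gives $\mathbb E[G_1P(G)]=\mathrm i\,\mathcal I(\Gamma\theta)_1\,c$. For $p=1,2$, independence gives

$$\mathbb E[U_0^pP(Z_T)\mid\mathbf X]=\mathbb E\big[U_0^p\,P\big(T^{-1/2}g'(X_0)\xi_0\big)\mid X_0\big]\;\Pi_T,$$

where

$$\Pi_T=\mathbb E\Big[P\Big(T^{-1/2}\sum_{t=1}^Tg'(X_t)\xi_t\Big)\,\Big|\,\mathbf X\Big].$$

By the central limit theorem, $\mathbb E[\Pi_T]\to c$. The variable $|\Pi_T|^2$ is given by the same formula with $\xi_t$ replaced by $\xi_t-\xi_t'$, where the $\xi_t'$ are independent copies. This doubles the covariance, so $\mathbb E|\Pi_T|^2\to c^2$. Hence $\Pi_T\to c$ in $L^2$.

For the other factor, dominated convergence gives, in $L^1$,

$$\sqrt T\,\mathbb E\big[U_0\big\{P\big(T^{-1/2}g'(X_0)\xi_0\big)-1\big\}\mid X_0\big]\to\mathrm i\,(\Gamma\theta)_1\,g'(X_0),$$

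$$\mathbb E\big[U_0^2\,P\big(T^{-1/2}g'(X_0)\xi_0\big)\mid X_0\big]\to\sigma^2.$$

The dominating variables are $|U_0\,g'(X_0)\langle\theta,\xi_0\rangle|$ and $U_0^2$. The subtracted $1$ contributes nothing, because $\mathbb E[U_0]=0$. Since $|\Pi_T|\le1$, multiplying by $\Pi_T$ gives the $L^1$ limits

$$\mathrm i(\Gamma\theta)_1\,c\,g'(X_0)=\mathcal I^{-1}\mathbb E[G_1P(G)]\,g'(X_0)\qquad\text{and}\qquad\sigma^2c=\sigma^2\,\mathbb E[P(G)],$$

as required. □

### A.3. Application to multiple-try algorithms

**Proof of Theorem 2.** Restore the index $j$, and note that $\mathbb E[A(G^j-m^j)]=\alpha(\mathcal I\Gamma^j)$. The limit (3) follows at once from Lemma 4.

The chain is stationary by Proposition 1, so it remains to check (B1)–(B3). Since $|\Delta_T[0]|\le\max_j|U_0^j|$, (B3) holds. Writing $\mathbf X=\mathbf X_T[0]$, formula (1) gives

$$\mathbb E\big[\Delta_T[0]^p\mid\mathbf X\big]=\sum_{j=1}^K\mathbb E\big[(U_0^j)^pA(L_T^j)\mid\mathbf X\big],\qquad p=1,2.$$

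Thus (A.3) gives (B2). Likewise (A.2) gives (B1), provided that

$$\sum_{j=1}^K\mathbb E\big[G_1^j\,A(G^j-m^j)\big]=\frac{\mathcal I\lambda}2.\tag{A.4}$$

This identity expresses the fact that $\ln\pi_T$ has no drift in stationarity. Put $\ell_n=\ln\pi_T(\mathbf X_T[n])$. On a move to the $j$-th candidate, $\ell_1-\ell_0$ equals the first entry $L^j_{T,1}$ of $L_T^j$, so $\ell_1-\ell_0$ is integrable. Its mean is zero because $\ell_0$ and $\ell_1$ have the same law: truncate both at $\pm a$ and let $a\to\infty$, with dominating variable $|\ell_1-\ell_0|$. By (1),

$$0=\sum_{j=1}^K\mathbb E\big[L_{T,1}^j\,A(L_T^j)\big].$$

The vectors $Z_T^j$ are bounded in $L^2$, so by Lemma 4 the vectors $L_T^j$ are uniformly integrable. Passing to the limit gives

$$0=\sum_{j=1}^K\mathbb E\Big[\big(G_1^j-\mathcal I\,\Gamma^j_{1,1}/2\big)\,A(G^j-m^j)\Big],$$

which is (A.4). Proposition 3 completes the proof. □

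## References

[1] S. Agrawal, D. Vats, K. Łatuszyński, G.O. Roberts, Optimal scaling of MCMC beyond Metropolis, arXiv:2104.02020, 2021.

[2] C. Andrieu, A. Lee, S. Livingstone, A general perspective on the Metropolis–Hastings kernel, arXiv:2012.14881, 2020.

[3] M. Bédard, R. Douc, E. Moulines, Scaling analysis of multiple-try MCMC methods, Stochastic Process. Appl. 122 (2012) 758–786.

[4] P. Billingsley, Convergence of Probability Measures, second ed., Wiley, New York, 1999.

[5] R.V. Craiu, C. Lemieux, Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling, Stat. Comput. 17 (2007) 109–120.

[6] P. Dobson, J.M. Sanz-Serna, K.C. Zygalakis, Optimal scaling of MCMC algorithms: the Hamiltonian approach, arXiv:2607.00586, 2026.

[7] A. Durmus, S. Le Corff, E. Moulines, G.O. Roberts, Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability, J. Appl. Probab. 54 (2017) 1233–1260.

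[8] P. Gagnon, F. Maire, G. Zanella, Improving multiple-try Metropolis with local balancing, J. Mach. Learn. Res. 24 (248) (2023) 1–59.

[9] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[10] W. Hoeffding, The large-sample power of tests based on permutations of observations, Ann. Math. Statist. 23 (1952) 169–192.

[11] J.S. Liu, F. Liang, W.H. Wong, The multiple-try method and local optimization in Metropolis sampling, J. Amer. Statist. Assoc. 95 (2000) 121–134.

[12] J.C. Mattingly, N.S. Pillai, A.M. Stuart, Diffusion limits of the random walk Metropolis algorithm in high dimensions, Ann. Appl. Probab. 22 (2012) 881–930.

[13] N.S. Pillai, A.M. Stuart, A.H. Thiéry, Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions, Ann. Appl. Probab. 22 (2012) 2320–2356.

[14] N.S. Pillai, A.M. Stuart, A.H. Thiéry, Gradient flow from a random walk in Hilbert space, arXiv:1108.1494, 2011.

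[15] G.O. Roberts, A. Gelman, W.R. Gilks, Weak convergence and optimal scaling of random walk Metropolis algorithms, Ann. Appl. Probab. 7 (1997) 110–120.

[16] G. Zanella, M. Bédard, W.S. Kendall, A Dirichlet form approach to MCMC optimal scaling, Stochastic Process. Appl. 127 (2017) 4053–4082.
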